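# The Size of the Energy–Makespan Curve in Energy-Aware Profit Maximizing Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear relaxation of the energy-aware profit maximizing scheduling problem, the optimum moves through the corners of the energy–makespan curve as the price of a bag-of-tasks grows. In this paper, we ask how many corners there can be with $T$ task types and $M$ machine types. For $m=\min\{T,M\}\ge2$ and $n=\max\{T,M\}$, we prove that the worst-case number is $2^{\Theta(m\log(2n/m))}$. It is $\Theta(T^M)$ for every fixed $M\ge 2$, and $\Theta(M^T)$ for every fixed $T\ge2$. The lower bounds also hold for sufficiently large bags of indivisible tasks. Moreover, suppose that the power consumptions are independent with densities at most $\phi$ on $[0,1]$, and that all machine types have equally many machines. Then, while the price grows from the minimum energy cost to $\gamma$ times that cost, the optimal corner changes at most $M+\phi(\gamma-1)TM^2$ times in expectation.

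## I. Introduction

### A. Background and Motivation

Tarplee et al. [2] proposed to schedule a bag-of-tasks on a heterogeneous computing system so as to maximize the profit per unit time. Li et al. [1] gave a $(2+2\epsilon)$-approximation algorithm, which samples the energy–makespan curve of a linear relaxation and rounds every sample. The problem contains makespan minimization on unrelated machines, so no constant ratio below 2 is possible in polynomial time under the Almost-Exponential Time Hypothesis [4].

Figure 1 of [1] draws the curve as a convex polygonal line with a few corners, and computing such curves is the subject of [3]. The corners are the operating points among which an administrator switches when the price changes. Since [1] measures complexity by the numbers of types, it is natural to ask how many corners $T$ task types and $M$ machine types can produce. To our knowledge, this question has not been studied.

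Earlier results give partial information. Parametric minimum-cost flow problems can have exponentially many breakpoints [5], [6]. For $T=M=n$, however, counting the bases of the linear program gives only the upper bound $2^{O(n\log n)}$. For fixed $M$, face counts of Minkowski sums [7] give $O(T^M)$. Planar sections of general zonotopes can attain the order of such face counts [8], but the scheduling problem allows only special summands and special sections.

### B. Contributions and Outline

Let $m=\min\{T,M\}\ge 2$ and $n=\max\{T,M\}$. This paper proves the following results on the number of corners.

1) The upper bound $6^{4m}\binom{T+M}{m}$, which is singly exponential in $T+M$.

2) Lower bounds which show that the worst case is $2^{\Theta(m\log(2n/m))}$, and is $\Theta(n^m)$ for fixed $m$. If execution times are task sizes divided by machine speeds, the worst case for fixed $M$ drops to $\Theta(T^{M-1})$.

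3) A polynomial bound on the expected number of corners that are used, when the powers are random with bounded densities, the machine groups have equal size, and the markup over the energy cost is bounded.

Section II gives the model. Section III proves the upper bound, and Section IV constructs the worst-case instances. Section V treats random instances. The last section lists open questions. Each theorem is stated at the end of the argument that proves it.

## II. The Mathematical Model

As in [1], there are $T_i>0$ tasks of type $i=1,\dots,T$ and $M_j>0$ machines of type $j=1,\dots,M$. On a machine of type $j$, a task of type $i$ takes time $a_{ij}=ETC_{ij}>0$ and energy $e_{ij}=APC_{ij}ETC_{ij}>0$. We normalize the cost of a unit of energy to 1. If the bag has price $p$, a schedule with energy $E$ and makespan $MS$ earns $(p-E)/MS$ per unit time.

In the linear relaxation, the minimum energy for makespan $t$ is

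$$
E(t)=\min\Big\{\sum_{i,j}e_{ij}x_{ij}\ :\ \sum_j x_{ij}=T_i\ \ \forall i,\quad \sum_i a_{ij}x_{ij}\le M_jt\ \ \forall j,\quad x\ge0\Big\}. \tag{1}
$$

The program in [1] also sets $x_{ij}=0$ when $a_{ij}>t$. This condition is void for large bags, and we omit it, as in [2].

The function $E$ is finite on an interval $[t_{\min},\infty)$. It is convex, nonincreasing and piecewise linear, and its last piece is a constant $E_{\min}$. A *corner* is the left endpoint of a maximal linear piece. Let $N(T,M)$ be the maximum number of corners over all instances.

For $p\ge E_{\min}$, the optimal profit per unit time in the relaxation is

$$
\rho(p)=\max_{t\ge t_{\min}}\frac{p-E(t)}{t}. \tag{2}
$$

The ratio is monotone on each piece, so the maximum is attained at a corner. Hence $\rho$ increases continuously from $0$ to $\infty$. The maximizers in (2) are exactly the minimizers of $E(t)+\rho(p)t$. Therefore, every corner is the unique optimum on an open interval of prices. These intervals are separated by the *switching prices*, at which $-\rho(p)$ is the slope of a nonconstant piece.

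We use two simple facts. First, the number of corners does not change if all $T_i$, or all $M_j$, are multiplied by a constant, or if a type is split into two identical types. Thus, we may use rational multiplicities, and $N(T,M)$ is nondecreasing in both arguments.

Second, corners survive small perturbations. Suppose that $E$ has $N$ different slopes on $N$ open intervals, and that convex piecewise linear functions $E_\eta$ converge to $E$ pointwise on these intervals as $\eta\to0$. By convexity, their slopes at the midpoints converge to those of $E$. So $E_\eta$ has at least $N$ pieces for small $\eta$.

## III. A Type-Based Upper Bound

### A. Overview

Every piece of $E$ comes from a vertex of the dual polyhedron. We first show that these vertices form a chain in the coordinatewise order. We then group them by the degrees in their graphs of tight constraints. Many graphs can have the same degrees, but along a chain they cannot alternate. This allows a halving argument of the kind used by Hrubeš and Yehudayoff [9] for shadows of the Birkhoff polytope.

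### B. Monotone Dual Solutions

Introduce a dummy task type $0$ with constants $u_0=0$, $e_{0j}=0$ and $a_{0j}=1$. The dual of (1) is

$$
E(t)=\max_{z=(u,v)\in D} f_t(z),\qquad f_t(z)=\sum_{i=1}^T T_iu_i-t\sum_{j=1}^M M_jv_j, \tag{3}
$$

where $D\subseteq\mathbb R^{T+M}$ is given by

$$
u_i\le e_{ij}+a_{ij}v_j\qquad(0\le i\le T,\ 1\le j\le M). \tag{4}
$$

The constraints with $i=0$ say that $v\ge0$. Every optimal solution satisfies $u_i=\min_j(e_{ij}+a_{ij}v_j)$ for $i\ge1$. If $t$ is interior to a piece, the slope of that piece is $-\sum_jM_jv_j$.

We apply the lattice argument of Topkis [10]. The right side of (4) is increasing in $v_j$, so $D$ is closed under coordinatewise minimum $\wedge$ and maximum $\vee$. Let $z$ and $z'$ be optimal for $t$ and $t'$, where $t\ge t'$. Writing $x_+=\max\{x,0\}$, we have

$$
0\ \ge\ f_t(z\wedge z')+f_{t'}(z\vee z')-f_t(z)-f_{t'}(z')=(t-t')\sum_jM_j(v_j-v'_j)_+ .
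$$

If $t>t'$, then $v\le v'$, and hence $u\le u'$. If $t=t'$, then $z\wedge z'$ is optimal. Optimal solutions are nonnegative, so one of them minimizes the sum of the coordinates. It is the least optimal solution, and therefore a vertex.

**Theorem 1.** *If $z$ is optimal in (3) for $t$, and $z'$ is optimal for $t'<t$, then $z\le z'$. Whenever the optimum is finite, there is a least optimal solution, and it is a vertex of $D$.*

### C. Degree-Based Counting

Regard constraint (4) as an edge $ij$ between a task node and a machine node. A *graph* is a set of such edges. It is *tight* at $z$ if all its constraints hold with equality at $z$. Its *degree vector* lists the degrees of all nodes.

Fix a finite chain $Z\subseteq D$. For a degree vector $\Delta$, let $Z(\Delta)$ be the set of points of $Z$ at which some graph with degree vector $\Delta$ is tight. We show that a small family of graphs suffices for all of $Z(\Delta)$.

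*Interval property.* Let $H$ and $H'$ have the same degree vector, and let $z\le z'\le z''$ be points of $D$. Suppose that $H$ is tight at $z$ and $z''$, and that $H'$ is tight at $z'$. We claim that $H$ is tight at $z'$.

Direct the edges of $H\setminus H'$ from tasks to machines, and those of $H'\setminus H$ from machines to tasks. Every node has equal in-degree and out-degree, so every arc lies on a directed cycle. Label an arc $i\to j$ with the map $x\mapsto(x-e_{ij})/a_{ij}$, and an arc $j\to i$ with the map $x\mapsto e_{ij}+a_{ij}x$. These maps are affine and strictly increasing. Let $\Phi$ be their composition around a cycle, starting at a task node $i$.

At $z$ and $z''$, the coordinate at the head of each arc is at most the image of the coordinate at its tail. This follows from tightness for arcs of $H$, and from (4) for arcs of $H'$. Thus,

$$
u_i\le\Phi(u_i),\qquad u''_i\le\Phi(u''_i).
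$$

Since $\Phi$ is affine and $u_i\le u_i'\le u_i''$, we get $u'_i\le\Phi(u'_i)$.

At $z'$, the inequality on every arc is reversed. So $u'_i\ge\Phi(u'_i)$, and this inequality is strict if some edge of $H$ on the cycle is not tight at $z'$. Hence all these edges are tight at $z'$. The edges of $H\cap H'$ are tight as well, which proves the claim.

Consequently, the points of $Z$ at which a given graph with degree vector $\Delta$ is tight form an interval of $Z(\Delta)$.

*Halving.* Let $g(q)=\max\{1,q\}\,9^q$, and let $\Delta$ be the degree vector of a graph with $q$ edges. We show by induction on $q$ that $g(q)$ graphs suffice for $Z(\Delta)$. For $q\le1$, the degree vector determines the graph.

For $q\ge2$, choose a task node $i$ such that the task nodes before $i$, and also those after $i$, have total degree at most $q/2$. A graph with degree vector $\Delta$ splits into the edges at earlier task nodes, a star $S$ at $i$, and the edges at later task nodes. Let $\Delta_1$ and $\Delta_2$ be the degree vectors of the first and last parts. The triple $(\Delta_1,S,\Delta_2)$ is determined by how the machine degrees are divided among the three parts. So there are at most $3^q$ triples.

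Fix a triple. By induction and the interval property, each of $Z(\Delta_1)$ and $Z(\Delta_2)$ can be partitioned into at most $g(\lfloor q/2\rfloor)$ intervals, with one graph of the required degrees tight throughout each interval. On $Z(\Delta_1)\cap Z(\Delta_2)$, the common refinement has at most $2g(\lfloor q/2\rfloor)$ parts. For each part, take the union of its two graphs and $S$.

These unions have degree vector $\Delta$. At every point of $Z(\Delta)$, a union belonging to some triple is tight. The total number of unions is at most

$$
3^q\cdot 2\cdot\frac q2\cdot 9^{q/2}=g(q).
$$

**Theorem 2.** *Let $Z\subseteq D$ be a finite chain, and let $\Delta$ be the degree vector of a graph with $q$ edges. There are at most $\max\{1,q\}\,9^q$ graphs with degree vector $\Delta$ such that, at each point of $Z(\Delta)$, one of them is tight.*

### D. Analysis

Any $T+M+1$ constraints in (4) have linearly dependent coefficient vectors. The dependence involves a constraint with $i\ge1$, because the constraints $v_j\ge0$ are independent. So these constraints can be tight together only if $(e_{ij})$ lies on a certain hyperplane. Since corners survive small perturbations, we may assume that every vertex of $D$ has exactly $T+M$ tight edges. They form a nonsingular system, so every node other than $0$ has degree at least 1.

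Choose an optimal vertex for one interior point of each piece of $E$. The slopes differ, so these vertices are distinct. By Theorem 1, they form a chain $Z$.

*Case $M\le T$.* The graph of all tight edges at a vertex satisfies

$$
\deg(0)+\sum_{i=1}^T(\deg(i)-1)=M. \tag{5}
$$

Delete the task nodes $i\ge1$ of degree 1, and call the remaining graph the *core*. By (5), the core has at most $2M$ edges, and there are at most $\binom{T+M}{M}$ choices for its task degrees. Given these, there are at most $\binom{3M-1}{M-1}\le8^M$ choices for its machine degrees.

Each deleted variable occurs in exactly one tight equation. Hence the equations of the core form a nonsingular system in the remaining variables. They determine $v$, and $v$ determines $u$. So distinct vertices have distinct cores.

Moreover, if a graph is tight at a vertex and has the degree vector of its core, then it equals the core, because it must contain all tight edges at the retained task nodes. By Theorem 2, at most $2M\cdot81^M\le162^M$ vertices of $Z$ have cores with a given degree vector. Thus,

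$$
|Z|\le (8\cdot162)^M\binom{T+M}{M}=6^{4M}\binom{T+M}{M}.
$$

*Case $T<M$.* Now delete the machine nodes of degree 1. Since $\sum_j(\deg(j)-1)=T$, the core has at most $2T$ edges. There are at most $\binom{T+M}{T}$ choices for its machine degrees, and at most $\binom{3T}{T}\le 8^T$ choices for its task degrees. The core determines $u$, and then $v_j=\max_{0\le i\le T}(u_i-e_{ij})/a_{ij}$. The same count gives $|Z|\le6^{4T}\binom{T+M}{T}$.

Finally, say that an instance has *uniform speeds* if $a_{ij}=\alpha_i/\beta_j$ for positive numbers $\alpha_i,\beta_j$. The direction $(u,v)=(\alpha,\beta)$ then preserves every tight equation with $i\ge1$. Hence $\deg(0)\ge1$ at every vertex, and (5) has only $\binom{T+M-1}{M-1}$ such solutions.

**Theorem 3.** *With $m=\min\{T,M\}$, we have $N(T,M)\le 6^{4m}\binom{T+M}{m}$. For fixed $M$, instances with uniform speeds have $O(T^{M-1})$ corners.*

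## IV. Worst-Case Instances

### A. Overview

We construct the dual objective first, and realize it by tasks and machines afterwards. For $y\in\mathbb R^d$, put $y_0=0$. A *hinge* is a term

$$
w\,(y_j-y_{j'}-\theta)_+,\qquad w>0,\quad 1\le j\le d,\quad 0\le j'\le d,\quad j'\ne j. \tag{6}
$$

A *hinge function* $F$ is an affine function plus a finite sum of hinges. All data are rational.

Given a direction $s\in\mathbb R^d_{\ge0}$, a *stop* of $F$ is a point that is the unique minimizer of $F(y)-\lambda\, s\cdot y$ for some real *parameter* $\lambda$. Stops have three useful properties.

- By convexity, it suffices to check that the point is a strict local minimizer.
- At a stop, the directional derivatives in unit directions are bounded away from zero, because the function is piecewise linear. So a stop persists under small changes of $\lambda$ and $s$.
- Distinct stops $y,y'$ satisfy $s\cdot y\ne s\cdot y'$. Otherwise, both $F(y)<F(y')$ and $F(y')<F(y)$ would hold.

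### B. Multiplying the Number of Stops

Fix an integer $k\ge2$. For $R>0$, define

$$
P(x)=\frac x2+\sum_{r=1}^{k}(x-rR)_+,\qquad Q(x)=x+\sum_{r=1}^{k-1}\big(x-(r+\tfrac12)R\big)_+ .
$$

For $r=1,\dots,k$ and $|x|<R/2$, we have

$$
P(rR+x)=P(rR)+rx+\frac{|x|}2,\qquad Q(rR+x)=Q(rR)+rx. \tag{7}
$$

In particular, $P$ has one variable, $k$ hinges, and $k$ stops in direction $1$.

Each of the next two steps multiplies the number of stops by $k$. Take a hinge function $F$ with a finite list of stops, and fix a parameter for each. Choose $R$ larger than twice the absolute value of every coordinate of these stops. For a stop $y^*$ with parameter $\lambda$, let

$$
\Gamma(\delta)=F(y^*+\delta)-F(y^*)-\lambda\,s\cdot\delta,
$$

which is positive for $\delta\neq0$. Below, $\epsilon>0$ is chosen small enough for all the stops in the list.

**Step A** (one new variable). Suppose that $s=\mathbf 1$, the all-ones vector. Define

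$$
F_A(y,\xi)=\epsilon F(y-\xi\mathbf 1)+P(\xi)+\sum_{j=1}^dQ(y_j),
$$

again with the all-ones direction. This is a hinge function with at most $(d+1)k$ additional hinges.

For $r=1,\dots,k$, consider the point $(y^*+rR\mathbf 1,\ rR)$ with parameter $r+\epsilon\lambda$. By (7), a small displacement $(\delta+\zeta\mathbf 1,\ \zeta)$ changes the function to be minimized by

$$
\epsilon\Gamma(\delta)+\frac{|\zeta|}2-\epsilon\lambda(d+1)\zeta .
$$

This is positive unless the displacement is zero. So each old stop gives $k$ new stops, and all of them are distinct.

**Step B** (two new variables). This step is a $k$-fold version of the doubling in Zadeh's networks [5]. Suppose that $s$ is the unit vector of one variable, say $y_1$. Define

$$
F_B(y,\xi,\xi')=\epsilon F(y-\xi\mathbf 1)+P(\xi)+Q(y_1)+P(\xi'-y_1)+Q(\xi'-\xi),
$$

with the unit vector of $\xi'$ as direction. There are only $4k-2$ additional hinges.

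Consider the point $(y^*+rR\mathbf 1,\ rR,\ y_1^*+2rR)$ with parameter $2r+\epsilon\lambda$. By (7), a small displacement $(\delta+\zeta\mathbf 1,\ \zeta,\ \delta_1+\zeta+\zeta')$ changes the function to be minimized by

$$
\epsilon\Gamma(\delta)+\frac{|\zeta|+|\zeta'|}2-\epsilon\lambda(\zeta+\zeta').
$$

Again, each old stop gives $k$ distinct new stops. Starting from $P$ and repeating one of the two steps, we obtain the following.

**Theorem 4.** *Let $k\ge2$ and $d,\ell\ge1$ be integers. For suitable nonnegative directions, there are*

*(a) a hinge function with $d$ variables, at most $kd(d+1)/2$ hinges, and at least $k^d$ stops;*

*(b) a hinge function with $2\ell-1$ variables, at most $k+(4k-2)(\ell-1)$ hinges, and at least $k^\ell$ stops.*

### C. From Hinges to Tasks and Machines

Let $F$ have $d$ variables, $h$ hinges and $N$ stops. We give three instances with at least $N$ corners.

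Perturb $s$ so that all its entries are positive and rational. Choose $K>0$ larger than $|\theta|$ for every hinge with $j'\ne0$. Translating $F$ along $\mathbf 1$ does not change these hinges. After a large translation, all coordinates of all stops exceed $K$, and every hinge with $j'=0$ has $\theta>0$.

Unless stated otherwise, all execution times are 1. Every unspecified energy is so large that it affects none of the minima and maxima below in a neighborhood of the stops.

*1) Hinges as task types.* Take machine types $0,1,\dots,d$, with $M_j=s_j$ for $j\ge1$. Eliminating $u$ from (3) gives $E(t)=\max_{v\ge0}G_t(v)$, where

$$
G_t(v)=\sum_iT_i\min_j(e_{ij}+a_{ij}v_j)-t\sum_jM_jv_j
$$

is concave. For each hinge (6), create a task type with $w$ tasks, which has energy $K$ on machine type $j$ and $K+\theta$ on machine type $j'$. Near the stops, it contributes

$$
w(K+v_j)-w(v_j-v_{j'}-\theta)_+ .
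$$

For each $j\ge1$, create one more task type with $b_j$ tasks and energy $K$ on machine type $j$. It contributes $b_j(K+v_j)$. For any sufficiently large $t_0$, we can choose all $b_j>0$ so that, near the stops,

$$
G_t(0,y)=\text{const}-F(y)+(t_0-t)\,s\cdot y. \tag{8}
$$

Choose $t_0$ such that also $t_0-\lambda>1$ for the parameter $\lambda$ of every stop. Set $M_0=\sum_iT_i$. For $t>1$, the function $G_t$ is decreasing in $v_0$, so we may fix $v_0=0$.

By (8) and concavity, a stop $y$ with parameter $\lambda$ maximizes $G_t$ for all $t$ near $t_0-\lambda$. There $E$ has slope $-s\cdot y$. These $N$ slopes are distinct.

*2) Removing machine type 0.* Suppose that $d\ge2$, and delete machine type $0$ from the preceding instance. For the task type of each hinge with $j'=0$, pick a machine type in $\{1,\dots,d\}\setminus\{j\}$. Give that pair energy $K+\theta$ and execution time $\eta$. Denote the value of (1) by $E_\eta(t)$.

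For $\eta=0$, the dual function near the stops is still (8), so $E_0$ has $N$ distinct slopes. With $C=\sum_iT_i/\min_jM_j$, we have

$$
E_0(t)\le E_\eta(t)\le E_0(t-C\eta).
$$

Thus, $E_\eta\to E_0$ in the interior of the domain of $E_0$. For a small $\eta>0$, we obtain a valid instance with at least $N$ corners.

*3) Hinges as machine types.* Take task types $1,\dots,d$, with $T_i=s_i$. Eliminating $v$ from (3) gives

$$
E(t)=\max_u\big(s\cdot u-tW(u)\big),\qquad W(u)=\sum_lM_l\max\big\{0,\max_i(u_i-e_{il})\big\}.
$$

For each hinge (6), create a machine type with $w$ machines. If $j'=0$, it has energy $\theta$ for task type $j$, and contributes exactly the hinge to $W$ near the stops. Otherwise, it has energy $K+\theta$ for task type $j$ and $K$ for task type $j'$. Near the stops, it then contributes the hinge plus $w(u_{j'}-K)$.

For each $i$, create one more machine type with $b_i$ machines and energy $K$ for task type $i$. It contributes $b_i(u_i-K)$. For any sufficiently large $r_0$, we can choose all $b_i>0$ so that, near the stops,

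$$
W(u)=\text{const}+F(u)+r_0\,s\cdot u .
$$

Take $r_0+\lambda>0$ for the parameter $\lambda$ of every stop. Since $W$ is convex, a stop $y$ is optimal for all $t$ near $1/(r_0+\lambda)$. There $E(t)=s\cdot y-tW(y)$. The intercepts $s\cdot y$ are distinct, so $E$ has at least $N$ pieces.

**Theorem 5.** *Suppose that a hinge function has $d$ variables, $h$ hinges and $N$ stops. Then there is an instance with at least $N$ corners in each of the following cases:*

*(a) $T=h+d$, $M=d+1$, and all $ETC_{ij}=1$;*

*(b) $T=h+d$ and $M=d$, provided that $d\ge2$;*

*(c) $T=d$, $M=h+d$, and all $ETC_{ij}=1$.*

### D. Analysis

Let $m=\min\{T,M\}\ge2$ and $n=\max\{T,M\}$.

First, let $k=\lfloor n/m^2\rfloor$. If $k\ge2$, Theorem 4(a) with $d=m$ gives $h+d\le km^2\le n$. Theorem 5(b) or (c) then gives $k^m$ corners. This lower bound is trivial for $k\le1$.

Second, if $m\ge8$, let $\ell=\lfloor m/8\rfloor$ and $k=\lfloor2n/m\rfloor$. Theorem 4(b) gives $d+1=2\ell\le m$ and $h+d\le4k\ell\le n$. Theorem 5(a) or (c) then gives $k^\ell$ corners.

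These bounds imply $\log N(T,M)=\Omega(m\log(2n/m))$. For $m\ge8$, use the second bound. For $m<8$, use the first bound together with $N(T,M)\ge2$, which holds already for one task type and two machine types with different energies. Theorem 3 gives the matching upper estimate, because $\binom{n+m}{m}\le(6n/m)^m$.

Finally, Theorems 4(a) and 5(a), with $d=M-1$, give $\lfloor T/M^2\rfloor^{M-1}$ corners with unit execution times. We have proved the main result.

**Theorem 6.** *For $m=\min\{T,M\}\ge2$ and $n=\max\{T,M\}$,*

$$
\max\Big\{\Big\lfloor\frac n{m^2}\Big\rfloor^{m},\ \Big\lfloor\frac{2n}m\Big\rfloor^{\lfloor m/8\rfloor}\Big\}\ \le\ N(T,M)\ \le\ 6^{4m}\binom{n+m}{m},
$$

*and $N(T,M)=2^{\Theta(m\log(2n/m))}$. For fixed $M\ge2$, we have $N(T,M)=\Theta(T^M)$, and the maximum over instances with uniform speeds is $\Theta(T^{M-1})$. For fixed $T\ge2$, we have $N(T,M)=\Theta(M^T)$.*

The lower bounds also apply to indivisible tasks and to narrow price ranges. Take an instance with integer multiplicities and $N$ corners $t_1,\dots,t_N$. Choose prices $p_r>E_{\min}$ such that $t_r$ is the unique optimum at $p_r$.

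Adding a constant $B$ to every $e_{ij}$ raises $E$ by $B\sum_iT_i$. Raising the prices by the same amount leaves (2) unchanged. So, for any given $\gamma>1$, we may assume that all $p_r\le\gamma E_{\min}$.

Now multiply all $T_i$ and all prices by an integer $L$. If $x$ solves the original program (1) at $t_r$, put $\lfloor Lx_{ij}/M_j\rfloor$ tasks of type $i$ on each machine of type $j$. At most $T\sum_jM_j$ tasks remain, and we place them arbitrarily. As $L\to\infty$, this schedule earns at least $\rho(p_r)-o(1)$ per unit time at price $Lp_r$.

Hence, if $Lt$ is the makespan of an optimal integer schedule at that price, then $(p_r-E(t))/t\ge\rho(p_r)-o(1)$. The left side is continuous, tends to $0$ at infinity, and attains its positive maximum only at $t_r$. Thus $t\to t_r$, and these limits are distinct for different $r$.

**Theorem 7.** *Suppose that some instance has $N$ corners, and let $\gamma>1$. Then there is an instance with indivisible tasks and the same execution times, together with $N$ prices between its minimum energy cost and $\gamma$ times that cost, such that no schedule is optimal for two of these prices.*

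## V. Random Instances

The experiments in [1] include random powers, and use prices $p\le1.5E_{\min}$. We show that few corners are used in such a setting. As in the smoothed analysis of ordinary minimum-cost flows [11], we reveal all random coefficients except one.

Let $M\ge2$ and $\gamma\ge1$. Fix arbitrary execution times and multiplicities. Let the $APC_{ij}$ be independent, with densities at most $\phi$ on $[0,1]$. Then $E(t)\le t\sum_jM_j$. So, for $E_{\min}\le p\le\gamma E_{\min}$, (2) gives

$$
\rho(p)\le\sigma:=(\gamma-1)\sum_jM_j .
$$

It therefore suffices to count the nonconstant pieces with slope at least $-\sigma$.

Choose interior points $t_0>t_1>\dots>t_k$ of all pieces with slope at least $-\sigma$, where $t_0$ lies in the constant piece. Let $z_r$ be the least optimal solution of (3) at $t_r$. These are distinct vertices. So, for each $r\ge1$, some constraint is tight at $z_{r-1}$ and not at $z_r$. Charge $r$ to one such constraint. By Theorem 1, each constraint $v_j\ge0$ is charged at most once.

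Fix an edge $ij$ with $i\ge1$, and condition on all other powers. Its constraint can be written as

$$
\psi(z):=\frac{u_i}{a_{ij}}-v_j\le APC_{ij}.
$$

Delete this constraint from $D$, which amounts to requiring $x_{ij}=0$ in (1). The proof of Theorem 1 applies to the new program. Let $z^\circ(t)$ be its least optimal solution whenever its value is finite. List the distinct values of $z^\circ(t)$ with $\sum_lM_lv_l\le\sigma$ as $z^0\le z^1\le\dots\le z^L$. This list does not depend on $APC_{ij}$.

Suppose that $r$ is charged to $ij$. The deleted constraint is not tight at $z_r$, so the two programs agree near $z_r$. By convexity, $z_r$ is also the least optimal solution of the new program, that is, $z^\circ(t_r)=z_r$.

The new primal program remains feasible at $t_{r-1}>t_r$. So $z^\circ(t_{r-1})$ exists and is at most $z_r$, and both points are in the list. Moreover, $\psi(z^\circ(t_{r-1}))\ge APC_{ij}$. Otherwise this point would be the least optimal solution in $D$, and $ij$ would not be tight at $z_{r-1}$.

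Hence, between these two points, the list has a step with

$$
\psi(z^{l-1})\ge APC_{ij}>\psi(z^l). \tag{9}
$$

By monotonicity, different charges give different steps. Since $u_i$ and $v_j$ are nondecreasing along the list, the probability of (9) is at most

$$
\phi\,\big(\psi(z^{l-1})-\psi(z^l)\big)_+\le\phi\,(v_j^l-v_j^{l-1}).
$$

Summing over $l$, the expected number of charges to $ij$ is at most $\phi\sigma/M_j$. Summing over all constraints gives the following.

**Theorem 8.** *Let $M\ge2$ and $\gamma\ge 1$. Fix the execution times and multiplicities, and let the $APC_{ij}$ be independent with densities at most $\phi$ on $[0,1]$. The expected number of switching prices of the relaxation in $(E_{\min},\gamma E_{\min}]$ is at most*

$$
M+\phi(\gamma-1)\,T\Big(\sum_jM_j\Big)\Big(\sum_j\frac1{M_j}\Big).
$$

*If all $M_j$ are equal, this is $M+\phi(\gamma-1)TM^2$.*

For the sizes used in [1], namely $T=30$, $M=9$ and $M_j=40$, independent uniform powers and $\gamma=1.5$ give at most $1224$ switching prices in expectation.

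## VI. Discussion and Future Work

By Theorem 6, any method that lists the whole curve needs $\Omega(T^M)$ steps in the worst case for fixed $M\ge2$, and exponentially many steps when $T=M$. This supports sampling the curve, as is done in [1]. By Theorem 7, the same lower bounds apply to a table that stores an optimal integer schedule for every price.

Our upper bounds concern the linear relaxation only, and it would be useful to have counterparts for indivisible tasks. For $T=M$, the base of the exponential remains to be determined. It is also open whether Theorem 8 has a polynomial analogue that is independent of $\gamma$.
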